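# Diversity Maximization for Every Number of Outliers at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Min diversification asks for $k$ points of a metric dataset that are as far apart as possible. In its outlier-aware version (Amagata 2023), the $z$ points with the largest nearest-neighbor distances may not be selected. Existing algorithms need $z$ before they process the data, and they need the outliers to be well separated. We ask whether the data can instead be ordered once, so that for every $k$ and every $z$ a good solution lies among the first few inliers. Without any separation assumption, we show that the answer changes sharply at ratio $\frac12$. There is an ordering whose first $k$ inliers are always a $\frac16$-approximation. For ratio $\frac{1}{2(1+\epsilon)}$, the first $O(k/\epsilon)$ inliers suffice, which is optimal for polynomial-time algorithms unless P = NP. For every ratio strictly between $\frac12$ and 1, $O(k^2)$ inliers suffice and $o(k^2)$ do not, even with unlimited computation. No such jump occurs when $z$ is known.

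## 1 Introduction

Let $X$ be a set of $n$ points in a metric space. A common way to summarize $X$ is to choose $k$ points whose smallest pairwise distance is as large as possible. The standard algorithm, GMM, repeatedly takes the point furthest from those already taken (Gonzalez 1985). It gives a $\frac12$-approximation, the best ratio possible in polynomial time unless P = NP (Ravi, Rosenkrantz, and Tayi 1994). It also does not need to know $k$: it produces an *ordering*, and every prefix is a good summary of its size.

GMM is attracted to outliers. Amagata (2023) therefore forbade the $z$ points with the largest nearest-neighbor distances. He gave a $\frac12$-approximation algorithm, and a coreset that is built offline and reused for different values of $k$. Both take $z$ as given. Both also assume *separation*: every outlier is further than $\alpha l^*$ from all other points, where $l^*$ is the optimal diversity and $\alpha\ge1$.

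An analyst seldom knows $z$ and may want to try several values. Separation cannot be expected for all of them. Indeed, if it holds for some $z\ge k$, then readmitting just $k$ outliers multiplies $l^*$ by more than $\alpha$. This leads to our question. *Can we diversify first and remove the outliers afterwards?* More precisely, if one ordering must serve every $k$ and every $z$, how many of its inliers must be read to find a good solution? We call this number the *depth*.

**Our Contributions.** We determine the order of growth of the depth for every approximation ratio other than $\frac12$. For polynomial-time algorithms we settle ratio $\frac12$ as well. Table 1 summarizes the results.

- We construct an ordering whose first $k$ inliers are a $\frac16$-approximation for all $k$ and $z$ (cf. Theorem 1).
- We obtain ratio $\frac1{2(1+\epsilon)}$ at depth $O(k/\epsilon)$. An index of size $O(n/\epsilon)$ answers any query in $O(k/\epsilon)$ time, independent of $n$, $z$, and the dimension (cf. Theorem 2).
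- Our main result is that the depth becomes *quadratic* as soon as the ratio exceeds $\frac12$, and stays quadratic for all ratios below 1 (cf. Theorems 3 and 4). The lower bound uses no complexity assumption.
- Unless P = NP, polynomial-time algorithms cannot improve the factor $1/\epsilon$, and they cannot match GMM's ratio $\frac12$ at any polynomial depth (cf. Theorem 5).

| Ratio $\rho$ | One known $z$ | All $z$ at once |
|---|---|---|
| $\frac16$, polynomial time | $k$ | $k$ |
| $\frac1{2(1+\epsilon)}$, polynomial time | $k$ | $\Theta(k/\epsilon)$ † |
| $\frac12$, polynomial time | $k$ | no polynomial † |
| fixed $\rho\in(\frac12,1)$, unlimited time | $\Theta(k)$ | $\Theta(k^2)$ |

Table 1: Required depth. Lower bounds marked † assume P ≠ NP. Here $\Theta(k^2)$ means that $O(k^2)$ is attainable and $o(k^2)$ is not.

## 2 Preliminary

### 2.1 Problem Definition

We write $dist(\cdot,\cdot)$ for the metric and $div(S)$ for the smallest distance between two distinct points of $S$. A set is *$r$-separated* if all its pairwise distances are at least $r$. Distances, logarithms, and floors take $O(1)$ time.

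The *score* of $x$ is $dist(x,X\setminus\{x\})$. Index the points as $x_1,\dots,x_n$ by nondecreasing score, with ties broken in a fixed way. One point is *earlier* than another if its index is smaller. With $z$ outliers, the inliers are $X_t=\{x_1,\dots,x_t\}$, where $t=n-z$.

DEFINITION 1 (QUERY). *A query is a pair $(k,t)$ with $2\le k\le t\le n$. Its optimum is*
$$l^*(k,t)=\max\{div(S): S\subseteq X_t,\ |S|=k\}.$$

Given an ordering $\pi$ of $X$, the *window* $W(w,t)$ consists of the first $\min\{w,t\}$ points of $X_t$ in $\pi$.

DEFINITION 2 (RATIO AND DEPTH). *An ordering has ratio $\rho$ at depth $f$ if, for every query $(k,t)$, the window $W(f(k),t)$ contains a set $S$ of $k$ points with $div(S)\ge\rho\, l^*(k,t)$. A polynomial-time scheme is a deterministic polynomial-time algorithm that outputs such an ordering and, for each query, such a set $S$.*

The integer-valued function $f$ may not depend on the dataset. In coreset terms, the first $f(k)+z$ points of $\pi$ contain an outlier-free $\rho$-approximation, simultaneously for all $k$ and $z$. Our upper bounds use only the indexing, so they hold for any outlier score. Our lower bounds hold for the nearest-neighbor score.

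### 2.2 Nets

For $Y\subseteq X$, the procedure $\mathrm{NET}(Y,r)$ scans $Y$ by increasing index. It keeps a point if its distance to every point kept so far is at least $r$.

FACT 1. *$\mathrm{NET}(Y,r)$ is $r$-separated. Every $y\in Y$ is at distance less than $r$ from a net point that is $y$ itself or is earlier than $y$.*

FACT 2. *If every point of $X_t$ is at distance less than $l^*(k,t)/2$ from a set $A$, then $|A|\ge k$.*

Fact 2 holds because no point of $A$ is that close to two points of an optimal solution. We also use a data structure of Brodal et al. (2009).

FACT 3. *An array of $N$ numbers can be preprocessed in $O(N\log N)$ time into $O(N)$ space, so that the $w$ smallest numbers of any subarray are reported in sorted order in $O(w)$ time.*

### 2.3 Baseline: A Known Number of Outliers

If $t$ is fixed, the GMM ordering of $X_t$ has ratio $\frac12$ at depth $k$. With unlimited time, linear depth gives any ratio below 1.

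PROPOSITION 1. *Fix $t$ and $\epsilon\in(0,\frac12)$. Some ordering has ratio $1-\epsilon$ at depth $O(k\epsilon^{-1}\log\epsilon^{-1})$ on all queries $(k,t)$.*

PROOF. For each $K=2,4,8,\dots$ with $K\le t$, put $r=l^*(K,t)$. The first $K$ points chosen by GMM cover $X_t$ within their own diversity (the anticover property), hence within $r$. Block $K$ contains these points. For each $s=(1+\epsilon)^ir\le 2r/\epsilon$ with integer $i\ge0$, it also contains a largest $s$-separated subset of $X_t$ of size at most $K$. List the blocks by increasing $K$, skipping repeated points, and then list the remaining points.

Let $k\le K$, so that $l^*=l^*(k,t)\ge r$. If $l^*\ge 2r/\epsilon$, moving an optimal solution to the GMM points loses at most $2r\le\epsilon l^*$. Otherwise some $s$ lies in $(l^*/(1+\epsilon),l^*]$, and its subset has at least $k$ points. The first block with $K\ge k$ ends within the stated depth. If there is no such block, then $t<2k$. □

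### 2.4 Related Work

**Diversification with Outliers.** Besides the $O((k+z)n)$-time $\frac12$-approximation, Amagata (2023) states ratio $\frac1{6(1+\epsilon)}$ with constant probability in $O(kz)$ time after preprocessing. Pietracaprina, Pucci, and Zanon (2026) observe that the latter procedure can return fewer than $k$ points. They show that the inliers among the first $k+z$ points of GMM are already a $\frac12$-approximation. They also give near-exact coresets and a streaming algorithm, with sizes exponential in the doubling dimension. Both papers fix $z$ and assume separation.

**Diverse Range Queries.** Our queries are one-sided range queries on the score. The RC-Index (Wang, Meliou, and Miklau 2018) handles more general ranges by means of cover trees (Beygelzimer, Kakade, and Langford 2006), whose efficiency relies on low intrinsic dimension. Agarwal, Sintos, and Steiger (2020) obtain ratio $\frac12-\epsilon$ in $O(k\,\mathrm{polylog}\,n)$ time for rectangles in fixed dimension. We allow arbitrary metrics.

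**Incremental and Consistent Clustering.** The doubling technique (Charikar et al. 1997) uses nested nets, and sorting points by their level in such nets gives ratio $\frac18$ at depth $k$. Section 3.1 starts from this idea. Running many scales in parallel gives a $(2+\epsilon)$-approximation for streaming $k$-center with $O(k\epsilon^{-1}\log\epsilon^{-1})$ memory (McCutchen and Khuller 2008; Guha 2009). Section 3.2 likewise keeps a net for each guess of the optimum, as is usual in streaming diversification (Borassi et al. 2019). Consistent clustering (Łącki et al. 2024; Forster and Skarlatos 2025) limits how much an online solution changes per update. For a fixed $k$, the latter paper achieves factor 6 with one change per insertion. In our setting the input is known in advance, but one ordering must serve all queries and is never revised. We know of no earlier study of its depth.

## 3 Orderings of Linear Depth

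### 3.1 Reading Exactly $k$ Inliers

Let $N_j=X$ when $3^j$ is at most the smallest distance in $X$, and let $N_j=\mathrm{NET}(N_{j-1},3^j)$ for all larger integers $j$. For large $j$ we have $N_j=\{x_1\}$. Applying Fact 1 level by level gives
$$dist(x,N_j\cap X_t)<\sum_{i\le j}3^i=\tfrac32\cdot3^j\qquad\text{for all }x\in X_t. \tag{1}$$

We list these nets from coarse to fine. The gain over doubling comes from the order *inside* each difference $N_j\setminus N_{j+1}$. Algorithm 1 removes outliers one by one, maintains a maximal separated set at an intermediate radius, and lists points as they enter this set. For every $t$, this creates an additional net that is a prefix of the inliers.

**Algorithm 1: SWEEP**$(X)$

```
π ← (x_1)
for each j with N_j ≠ N_{j+1}, in decreasing order, do
    A ← N_{j+1}
    for t = n down to 1 do
        A ← A ∩ X_t
        while some x ∈ N_j ∩ X_t has dist(x, A) ≥ (3/2)·3^j do
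            add x to A and append x to π
        A_j(t) ← A
    append the unlisted points of N_j to π
return π
```

When $N_j=N_{j+1}$, we put $A_j(t)=N_j\cap X_t$.

LEMMA 1. *Both $N_j\cap X_t$ and $A_j(t)$ are prefixes of the restriction of $\pi$ to $X_t$. The set $A_j(t)$ is $\frac32 3^j$-separated, and every point of $X_t$ is at distance less than $3\cdot3^j$ from it.*

PROOF. Each $N_j$ is a prefix of $\pi$. If $N_j=N_{j+1}$, the remaining claims follow from Fact 1 and (1).

Otherwise, note that a point leaves $A$ only when its index exceeds $t$. Hence $A_j(t)$ consists of exactly those points of $X_t$ that have been listed by the end of step $t$, so it is a prefix of the restriction. It is separated because $N_{j+1}$ is $3^{j+1}$-separated and each insertion preserves separation. When the while loop stops, every point of $N_j\cap X_t$ is at distance less than $\frac32 3^j$ from $A$. Adding (1) proves the last claim. □

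THEOREM 1. *Algorithm 1 runs in polynomial time, and its ordering has ratio $\frac16$ at depth $k$.*

PROOF. At most $n-1$ values of $j$ have $N_j\ne N_{j+1}$, and each can be found from the smallest distance in the current net. The time is therefore polynomial.

Given a query, choose $r=3^j$ with $3r\le l^*<9r$. If $l^*<6r$, then (1) and Fact 2 give $|N_j\cap X_t|\ge k$. By Lemma 1, the first $k$ inliers lie in $N_j$, so their diversity is at least $r>l^*/6$. If $l^*\ge6r$, then Lemma 1 and Fact 2 give $|A_j(t)|\ge k$. The first $k$ inliers lie in $A_j(t)$, so their diversity is at least $\frac32r>l^*/6$. □

REMARK 1. *Applying Fact 3 to the positions of $x_1,\dots,x_n$ in $\pi$ answers a query in $O(k)$ time. When $k$ or $z$ changes by one, at most one point enters the solution and at most one leaves.*

### 3.2 Approaching Ratio $\frac12$

Fix $\epsilon\in(0,1]$. For $i\in\mathbb Z$, let $r_i=(1+\epsilon)^i$ and $M_i=\mathrm{NET}(X,r_i)$. Let $g=\lceil\log_{1+\epsilon}6\rceil=O(1/\epsilon)$. These nets are not nested, so we first bound how far they are from being nested.

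For $s\ge2$, let $lev(x_s)$ be the largest $i$ with $r_i\le dist(x_s,X_{s-1})$, and let $lev(x_1)=\infty$. Then $x\in M_i$ whenever $i\le lev(x)$. The other members of $M_i$ form the set
$$E_i=\{x\in M_i: lev(x)<i\}.$$

LEMMA 2. *Suppose that $|M_i\cap X_t|\le k$ for all $i\ge a$. Then*
$$\sum_{i\ge a}|E_i\cap X_t|\le 2gk\qquad\text{and}\qquad\Big|\bigcup_{i\ge a}M_i\cap X_t\Big|\le(2g+1)k.$$

PROOF. Restrict all sets to $X_t$. Fact 1 remains valid under this restriction.

A point $x\in E_i$ has an earlier point $y$ at distance less than $r_i$. Applying Fact 1 to $y$ shows that $x$ has a *partner*: an earlier point of $M_i$ at distance less than $2r_i$.

Map each point of $M_{i+g}$ to a point of $M_i$ at distance less than $r_i$, and call the image $I$. Since $M_{i+g}$ is $6r_i$-separated, $|I|=|M_{i+g}|$ and all distances in $I$ exceed $4r_i$. The points of $E_i\cap I$ therefore have distinct partners, all in $M_i\setminus I$. The other points of $E_i$ lie in $M_i\setminus I$ themselves. Thus
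$$|E_i|\le2\,(|M_i|-|M_{i+g}|).$$
The sum over $i\ge a$ telescopes to at most $2gk$. The second claim follows because the union is contained in $M_a\cup\bigcup_{i\ge a}E_i$. □

**Algorithm Description.** Create a *primary entry* $(x,lev(x))$ for each point and a *secondary entry* $(x,i)$ for each $x\in E_i$. The second coordinate is the entry's level. Sort the entries by decreasing level, breaking ties by index. The ordering $\pi$ lists the points in the order of their first entries. Algorithm 2 answers a query.

**Algorithm 2: QUERY**$(k,t)$

```
for each entry (x, i) with x ∈ X_t, in sorted order, do
    S ← points of the primary entries read so far, and
        points of the secondary entries of level i read so far
    if |S| = k then return S
```

THEOREM 2. *The above is a polynomial-time scheme with ratio $\frac1{2(1+\epsilon)}$ at depth $(2g+1)k$. It uses $O(n/\epsilon)$ space and $O(k/\epsilon)$ query time after $O(\frac{n^2}{\epsilon}\log\frac n\epsilon)$ preprocessing time.*

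PROOF. The size of $S$ grows by at most one per entry, and $X_t$ has $t\ge k$ primary entries. Hence Algorithm 2 returns a set, say at level $a$. This level is finite because $k\ge2$. We have $S\subseteq M_a$, so $div(S)\ge r_a$.

Let $i>a$. Just after the last entry of level at least $i$ was read, $S$ contained all of $M_i\cap X_t$ and had fewer than $k$ points. Thus $|M_i\cap X_t|<k$ for all $i>a$. Facts 1 and 2 now give $r_{a+1}>l^*/2$, which proves the ratio.

Every entry read either contributes to the output or is a secondary entry of level above $a$. By Lemma 2, at most $(2g+1)k$ entries are read. Their points form a prefix of the restriction of $\pi$ to $X_t$, which proves the depth.

Lemma 2 with $k=t=n$ shows that there are at most $(2g+1)n$ entries. Store their ranks in an array arranged by point index. The entries of $X_t$ form a prefix of this array, so Fact 3 gives the space and query time.

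The scores take $O(n^2)$ time. We then process the points by increasing index. We have $x\notin M_i$ exactly when some earlier $y\in M_i$ has $dist(x,y)<r_i$. Each entry of an earlier point thus excludes an interval of levels for $x$. Sorting these $O(n/\epsilon)$ intervals yields the entries of $x$. □

## 4 Near-optimal Ordering of Quadratic Depth

To exceed ratio $\frac12$, we store a nearly optimal set for every size and every scale. The difficulty is to arrange these sets. If we sort by size, a query must pass small sets from arbitrarily many scales. If we sort by scale, it may have to pass points of many large sets that become useful only when more outliers are readmitted. We therefore sort by size divided by a small power of the scale.

THEOREM 3. *For every $\epsilon\in(0,\frac13)$, every dataset has an ordering with ratio $1-3\epsilon$ at depth $O(k^2\epsilon^{-1}\log\epsilon^{-1})$.*

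PROOF. We use $r_i$, $M_i$, and $g$ from Section 3.2. Let $h=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$, so that $r_{i-h}\le\epsilon r_i$.

Call $(k,i)$ *feasible* if $k\ge2$ and $X$ has an $r_i$-separated set of $k$ points. For each feasible pair, take such a set in $X_{t'}$ with $t'$ as small as possible. By Fact 1, move each of its points by less than $\epsilon r_i$ to a point of $M_{i-h}\cap X_{t'}$. The resulting set $S(k,i)$ has $k$ points and diversity at least $(1-2\epsilon)r_i$. Define
$$key(k,i)=k\cdot2^{-i/h}.$$
Only finitely many feasible pairs have a key below any given bound. Give each point the smallest key of a set containing it, or $\infty$ if there is none. Let $\pi$ list the points by increasing key.

Consider a query $(k,t)$ with $r_i\le l^*<r_{i+1}$. Then $(k,i)$ is feasible, $S(k,i)\subseteq X_t$, and
$$div(S(k,i))\ge\frac{1-2\epsilon}{1+\epsilon}\,l^*\ge(1-3\epsilon)\,l^*.$$
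It remains to count the points of $X_t$ whose key is at most $key(k,i)$. Each belongs to some $S(k',i+j)$ with $k'\le k2^{j/h}$.

The sets with $j\le h$ have total size at most
$$\sum_{j\le h}k^24^{j/h}=\frac{4k^2}{1-4^{-1/h}}\le6hk^2.$$
The sets with $j>h$ lie in $\bigcup_{i'\ge i+1}M_{i'}$. Since $r_{i+1}>l^*$, each of these nets has fewer than $k$ points in $X_t$. By Lemma 2, their union has at most $(2g+1)k$ points in $X_t$. Hence $S(k,i)\subseteq W(6hk^2+(2g+1)k,\,t)$. □

REMARK 2. *This is an existence result. The separated sets in the proof are found by exhaustive search.*

## 5 Lower Bounds

### 5.1 Two Tools

We first show that nearest-neighbor scores can realize any indexing.

LEMMA 3. *Suppose that every dataset has an ordering with ratio $\rho\in(0,1]$ at depth $f$. Then so does every finite metric space $Y=\{y_1,\dots,y_n\}$ with an arbitrary indexing, where $Y_t=\{y_1,\dots,y_t\}$ takes the role of $X_t$. The same holds for polynomial-time schemes.*

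PROOF. Let $d$ be the smallest distance in $Y$, and choose $0<\sigma_1<\dots<\sigma_n<\rho d$. Form $X$ by replacing $y_s$ with two copies at distance $\sigma_s$. Copies of different points keep their distance in $Y$. This is a metric in which both copies of $y_s$ have score $\sigma_s$. Hence $X_{2t}$ consists of the copies of $Y_t$, and all other points have strictly larger scores.

Take an ordering of $X$ with ratio $\rho$ at depth $f$, and order $Y$ by first copies. For $k\le t$, the optimum of $(k,2t)$ in $X$ is at least that of $(k,t)$ in $Y$, which is at least $d$. A $\rho$-approximate solution thus never uses both copies of a point, so it projects to $k$ points of $Y_t$ with the same diversity. Finally, the window $W(f(k),2t)$ of $X$ projects into the window $W(f(k),t)$ of $Y$. □

From now on we choose the indexing freely. Each instance starts with a *base* $B$, followed by *stages* $D_1,\dots,D_p$. Let $t_s$ be the index of the last point of $D_s$. The next lemma says that if every stage needs some of its own points near the front, then these points accumulate and hide the base.

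LEMMA 4. *Let $1\le F\le|B|$ be an integer. Suppose that, for each $s$, some window $W(w_s,t_s)$ with $w_s\le F+a_1+\dots+a_{s-1}$ contains at least $a_s$ points of $D_s$. Then $W(w,t_p)$ contains at most $F$ points of $B$ whenever $w\le F+a_1+\dots+a_p$.*

PROOF. Let $Q$ be the shortest prefix of $\pi$ that contains $F$ points of $B$. We show by induction that $|Q\cap D_s|\ge a_s$. If this holds for all previous stages, then $Q$ contains at least $w_s$ points of $Y_{t_s}$. Hence $W(w_s,t_s)\subseteq Q$, and the claim holds for $s$. It follows that $|Q|\ge F+a_1+\dots+a_p$, so $W(w,t_p)\subseteq Q$. □

### 5.2 Ratios above $\frac12$ Need Quadratic Depth

We build stages for $k=2,\dots,K$, such that stage $k$ forces $\Omega(k)$ new points to the front. All $\Omega(K^2)$ forced points lie in only $O(K)$ small clusters, so they cannot serve a final query of size $O(K)$.

**Construction.** Let $q=2^{100}$; we do not optimize constants. Consider a grid of *cells* with $K$ rows and $q$ columns. For $k=2,\dots,K$, choose a set $P_k$ with one cell in each of the first $k$ rows, such that
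$$|P_j\cap P_k|\le k/50\qquad\text{for all }j<k. \tag{2}$$
These sets can be chosen one after another. A uniformly random $P_k$ violates (2) for a given $j$ with probability at most $2^kq^{-k/50}=2^{-k}$, and there are fewer than $k$ values of $j$.

Stage $D_k$ consists of the $k$ points $(k,u)$ with $u\in P_k$. For distinct points, define
$$dist\big((j,u),(j',v)\big)=\begin{cases}1&\text{if }u=v,\\ 4&\text{if }j=j',\\ 2&\text{if }v\notin P_j\text{ and }u\notin P_{j'},\\ 3&\text{otherwise.}\end{cases}$$
The first three cases are mutually exclusive. Each point of the base $B$ is at distance 2 from every other point.

The triangle inequality can fail only for side lengths $(1,1,3)$, $(1,1,4)$, or $(1,2,4)$. Two sides of length 1 put all three points in one cell, so the third side is 1. Sides of lengths 4 and 1 give points $(j,u),(j,v),(j',v)$. Here $v\in P_j$, so the third side is 3. Hence $dist$ is a metric.

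LEMMA 5. *Let $T\subseteq B\cup D_2\cup\dots\cup D_k$ have $k$ points and $div(T)>2$. Then $|T\cap D_k|>k/8$.*

PROOF. The set $T$ avoids $B$, and its points lie in distinct cells. Let $U$ be the set of these $k$ cells. Any two points $(j,u),(j',v)\in T$ satisfy
$$v\in P_j\quad\text{or}\quad u\in P_{j'}. \tag{3}$$

Call a stage $j\le k$ *heavy* if $|P_j\cap U|\ge k/4$, and *light* otherwise. There are at most four heavy stages. Indeed, by (2), five would give $|U|\ge5k/4-10k/50>k$.

Suppose that $b>0$ points of $T$ come from light stages. By (3), each pair of them can be charged to a member $(j,u)$ such that $P_j$ contains the other member's cell. The point $(j,u)$ is charged at most $|P_j\cap U|-1<k/4-1$ times. Thus $b(b-1)/2<b(k/4-1)$, which gives $b<k/2$. More than $k/2$ points of $T$ therefore come from heavy stages, so some stage $j$ has $|T\cap D_j|>k/8$.

We claim that $j=k$. Take $(j',v)\in T$ with $j'\ne j$. Since $|P_j\cap P_{j'}|\le k/50<k/8$, some $(j,u)\in T$ has $u\notin P_{j'}$. Then (3) gives $v\in P_j$. Hence $U\subseteq P_j$, and so $j=|P_j|\ge k$. □

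THEOREM 4. *There is an absolute constant $c>0$ with the following property. If $\rho>\frac12$ and every dataset has an ordering with ratio $\rho$ at depth $f$, then $f(k)>ck^2$ for infinitely many $k$.*

PROOF. Let $c=1/(64q^2)$, and suppose that the conclusion fails. Then some positive integer $F$ satisfies $f(k)\le F-1+ck^2$ for all $k\ge2$. Use the above construction with $K=F+1$ and
$$|B|=k^*=qK+F+1\le2qK.$$
By Lemma 3, this instance has an ordering with ratio $\rho$ at depth $f$.

The set $D_k$ is 4-separated, so $W(f(k),t_k)$ contains $k$ points of diversity at least $4\rho>2$. By Lemma 5, this window contains at least $a_k=k/8$ points of $D_k$. Moreover,
$$F+\sum_{j=2}^{k-1}a_j=F+\frac{k^2-k-2}{16}\ge F-1+\frac{k^2}{32}\ge f(k).$$
Lemma 4 therefore applies to the stages $D_2,\dots,D_K$. Since
$$f(k^*)\le F+\frac{K^2}{16}\le F+\sum_{j=2}^Ka_j,$$
the window $W(f(k^*),t_K)$ contains at most $F$ points of $B$.

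The base shows that $l^*(k^*,t_K)\ge2$, so this window must contain $k^*$ points of diversity greater than 1. Such a set has at most one point in each of the $qK$ cells. Its size is thus at most $qK+F<k^*$, a contradiction. □

REMARK 3. *For $\rho=1$, no depth function exists. Given $f$, put $F=f(2)$ and $p=f(F+2)$. Let $B$ have $F+2$ points at pairwise distance 2. Let $D_s=\{y_s\}$, where $y_s$ is at distance $3+s/p$ from all of $B$ and at distance 1 from the other stages. The query $(2,t_s)$ needs $y_s$, so Lemma 4 applies with $a_s=1$. The window of the query $(F+2,t_p)$ then has no 2-separated subset of more than $F+1$ points, although its optimum is at least 2.*

### 5.3 Limits of Polynomial-time Schemes

We combine Lemma 4 with the usual encoding of a graph by distances 1 and 2 (Ravi, Rosenkrantz, and Tayi 1994). Håstad (2001) proved that it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which at most a $\frac78+\delta$ fraction of the clauses can be satisfied, for any $\delta>0$. The standard reduction with one triangle per clause gives the following.

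FACT 4. *For graphs with $3m$ vertices, where $m\ge100$, it is NP-hard to distinguish those having an independent set of size $m$ from those having none of size greater than $0.9m$.*

THEOREM 5. *Assume P ≠ NP.*

*(i) For $\epsilon\in(0,1]$, a polynomial-time scheme with ratio $\frac1{2(1+\epsilon)}$ at depth $Ck$, where $C$ is a positive integer, has $C>\frac1{2000}\lfloor\frac1{12\epsilon}\rfloor$.*

*(ii) No polynomial-time scheme has ratio $\frac12$ at a polynomial depth $f$.*

PROOF. Suppose that a scheme with ratio $\rho$ violates one of the claims. By Lemma 3, it works for arbitrary indexings. Let $G$ be a graph as in Fact 4, and put $k_h=100^hm$. We choose parameters as follows.

- In case (i), let $L=\lfloor\frac1{12\epsilon}\rfloor\ge2000C$ and $F=Cm$. Let $H\ge0$ be the least integer with $100^H\ge C$, and let $|B|=5k_H$.
- In case (ii), let $H=0$, $F=f(m)$, $|B|=F+3m+1$, and $L=f(|B|)$.

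Put $\mu_i=1+\frac{i}{10L}$ for $0\le i\le L$. In both cases, $2\rho\mu_i>\mu_{i-1}$ for $1\le i\le L$.

*The instance.* For $0\le h\le H$, let $G_h$ consist of $100^h$ copies of $G$, with all copies in all $G_h$ disjoint. For $1\le i\le L$, stage $(h,i)$ has a point $(u,i)$ for each vertex $u$ of $G_h$. The stages follow $B$ in lexicographic order. For distinct points, define
$$dist\big((u,i),(v,j)\big)=\begin{cases}0.1&\text{if }u=v,\\ \max\{\mu_i,\mu_j\}&\text{if }u\text{ and }v\text{ are adjacent},\\ \mu_i+\mu_j&\text{otherwise.}\end{cases}$$
The points of $B$ are at distance $\frac12$ from each other and 3 from all other points.

We check the triangle inequality. For three points on distinct vertices, the side between $(u,i)$ and $(v,j)$ is at most $\mu_i+\mu_j$, and the other two sides are at least $\mu_i$ and $\mu_j$. If two points share a vertex, their distances to a third point differ by at most $0.1$. Triangles meeting $B$ are immediate. The instance has polynomial size.

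*The stage queries.* For each stage $(h,i)$, ask the scheme for $k_h$ points among those up to the end of this stage. Call the answer $T$, and let $T'$ be its part in the stages $(h,j)$ with $j<i$. Accept $G$ if, for some stage, the vertices of $T'$ form an independent set of size greater than $0.9k_h$. In that event some copy of $G$ contains more than $0.9m$ of them, so acceptance is correct.

Suppose that $G$ has an independent set of size $m$ but is not accepted. The optimum at stage $(h,i)$ is at least $2\mu_i$, so $div(T)>\mu_{i-1}\ge1$. Hence $T$ has at most one point of $B$, and its other points lie on distinct vertices. Fewer than $k_h/33$ of these vertices belong to $G_0,\dots,G_{h-1}$. The vertices of $T'$ are independent, because adjacent ones would give a distance of at most $\mu_{i-1}$. Thus $|T'|\le0.9k_h$, and $T$ has at least
$$0.1k_h-k_h/33-1\ge k_h/20$$
points of stage $(h,i)$.

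*The final query.* We apply Lemma 4 with these counts. The windows for $h=0$ have size at most $F$. In case (i) and for $h\ge1$, the stages of $G_{h-1}$ alone contribute $Lk_{h-1}/20\ge Ck_h$. The hypothesis of the lemma therefore holds.

Now ask for $|B|$ points of the whole instance. The window has size at most $5Ck_H\le Lk_H/20$ in case (i), and at most $L\le Lm/20$ in case (ii). By Lemma 4, it contains at most $F$ points of $B$. The optimum is at least $\frac12$, so the answer has diversity at least $\rho/2>0.1$ and uses each vertex at most once. Its size is at most $F+3.1k_H<5k_H$ in case (i), and at most $F+3m$ in case (ii). Both bounds are less than $|B|$, a contradiction.

The scheme thus decides the problem of Fact 4 in polynomial time. □

## 6 Conclusion & Future Work

The number of outliers can be left to query time, with no separation assumption. Below ratio $\frac12$, this costs only a constant factor in the number of inliers read, and at ratio $\frac16$ exactly $k$ inliers suffice. Between $\frac12$ and 1, it raises the depth from linear to quadratic.

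Some questions remain. At ratio exactly $\frac12$ with unlimited computation, our results place the depth only between $k$ and $O(k^2)$. We do not know whether $\frac16$ is the best ratio at depth $k$. Our preprocessing also scores every point and takes at least quadratic time, whereas $O((k+z)n)$ time suffices for one known $z$ under separation. Faster preprocessing and an experimental evaluation are left for future work.
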